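# Exact Online Subset Selection under Separation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $\ell_\infty$ convex relaxation of online subset selection due to Elhamifar and De Paolis Kaluza. Their main theorem states that the relaxation recovers the integer optimum under three conditions on the items that are not selected. We show that this statement is false as printed: an instance with four items satisfies the conditions, has a unique integer optimum, and admits a cheaper fractional solution. Once their separation condition is also imposed on the selected items, we prove exactness by one exchange of representatives and one inequality. We then show that the added hypothesis can be weakened to a single averaged inequality per group, whose threshold is sharp on a family of examples. Under either hypothesis, a unique integer optimum is also the unique optimum of the relaxation. The results cover the offline setting and non-metric dissimilarities, provided that each item is its own best representative.

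## 1. Introduction

Subset selection asks for a few items that encode a dataset well. The facility location objective formalizes this by charging a fee for each representative, plus the dissimilarity of every item to the representative that serves it. Minimizing this objective is NP-hard, which has led to row-sparse convex relaxations [2, 3]. Elhamifar and De Paolis Kaluza [1] extended this approach to data arriving in batches, where representatives from earlier batches can be reused for free. Their main result [1, Theorem 2] gives three conditions under which the relaxation is claimed to be exact.

**Exactness of Convex Relaxations.** Guarantees of this kind are usually obtained from optimality conditions. For $k$-medoids, Nellore and Ward [4] characterize exactness through the Karush–Kuhn–Tucker conditions and then split a multiplier evenly within each cluster. Awasthi et al. [5] construct dual solutions that are constant on clusters. Del Pia and Ma [6] derive necessary and sufficient conditions from complementary slackness, and refute a probabilistic recovery claim of [5]. Xu and Elhamifar [7] treat the offline version of the relaxation studied here. The proceedings text of [1] contains no proof, so we compare our argument with those of [4, 5, 6].

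**Paper Contributions.** The theorem of [1] cannot be proved as printed, because it is false (Proposition 1). Its conditions concern only non-representatives, and a rival representative can make the relaxation fractional. We keep the three conditions and the full conclusion, and add one hypothesis, in two versions.

- Theorem 1 extends the separation condition to representatives. Its proof is a single exchange followed by a single inequality. It needs no dual program, subgradients or preliminary lemmas. In particular, the exchange replaces both medoid properties of [1, Theorem 1].
- Theorem 2 asks only that each group with a new representative be separated from its nearest outside items on average. Its proof averages the same kind of exchange. On a family of metric instances, its threshold is exactly where the relaxation becomes inexact.

Several ingredients are known. The even split of the fee appears in [4], whose Section 2 contains an offline $k$-medoids analogue of Theorem 1. As we recall it, the separation condition of [7] also covers all items outside a group, so we claim no novelty for the offline statement of Theorem 1. The last inequality in its proof is the classical Lagrangian bound for facility location [8, 9], checked directly. Testing an optimum against exchanges is standard in local search [10], and deriving uniqueness by perturbation goes back to Mangasarian [11]. We know of no earlier source for the counterexample or for Theorem 2. No cited result is used in our proofs.

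**Paper Organization.** Section 2 recalls the problem and the conditions of [1]. Section 3 proves the corrected theorems. Section 4 gives the counterexample and the sharpness example, and Section 5 concludes.

## 2. Online Subset Selection Review

Let $\mathcal E_o$ be the possibly empty set of old representatives, let $\mathcal D_n$ be the new batch, and let $\mathcal I$ be their disjoint union. The dissimilarity $d_{ij}\ge 0$ is the cost of encoding $j\in\mathcal D_n$ by $i\in\mathcal I$. As in [1], we assume $d_{jj}<d_{ij}$ for $i\ne j$, and we require neither symmetry nor the triangle inequality.

Call $z=(z_{ij})_{i\in\mathcal I,\,j\in\mathcal D_n}$ *feasible* if $z_{ij}\ge0$ and $\sum_i z_{ij}=1$ for every $j$. Given $\lambda>0$, define

$$
F(z)\triangleq\sum_{i\in\mathcal I}\sum_{j\in\mathcal D_n}d_{ij}z_{ij}+\lambda\sum_{i\in\mathcal D_n}y_i,
\qquad y_i\triangleq\max_j z_{ij}. \tag{1}
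$$

The *integer program* minimizes $F$ over binary feasible $z$, and the *relaxation* minimizes $F$ over all feasible $z$. These are programs (6) and (10) of [1] with $p=\infty$.

Fix a solution $z^*$ of the integer program. Let $M(j)$ be the item to which it assigns $j$, and let $\mathcal R=\mathcal E_o\cup M(\mathcal D_n)$ be the set of representatives. The *group* of $j\in\mathcal D_n$ is

$$G(j)=\{k\in\mathcal D_n: M(k)=M(j)\}.$$

A group is *old* if its representative lies in $\mathcal E_o$, and *new* otherwise. Items of $\mathcal E_o$ lie outside every group.

Moving an item to another member of $\mathcal R$ incurs no extra fee, so $M(j)$ minimizes $d_{ij}$ over $i\in\mathcal R$. In particular, each representative in $\mathcal D_n$ represents itself. Hence a new group contains exactly one representative, and an old group contains none.

Define the *share* of item $j$ by

$$
u_j\triangleq
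\begin{cases}
d_{M(j)j}+\lambda/|G(j)| & \text{if } G(j)\text{ is new},\\
d_{M(j)j} & \text{if } G(j)\text{ is old}.
\end{cases} \tag{2}
$$

The shares of a group add up to its cost, fee included, so $F(z^*)=\sum_j u_j$. In this notation, the hypotheses of [1, Theorem 2] require the following for every non-representative $i\in\mathcal D_n\setminus\mathcal R$ and every $j\in\mathcal D_n$.

1. If $G(j)$ is new and $i\notin G(j)$, then $u_j<d_{ij}$.
2. If $G(j)$ is new and $i\in G(j)$, then $d_{ij}\le u_j$.
3. If $G(j)$ is old and $i\notin G(j)$, then $u_j<d_{ij}$.

Notice that the inequality in Condition 2 also holds for $i=M(j)$, by (2).

## 3. Theoretical Analysis

In this section, we prove exactness under Conditions 1–3 and one additional hypothesis.

### 3.1. Exactness under Separation

The most direct repair is to extend Condition 1 to representatives.

4. If $G(j)$ is new and $i\in\mathcal R\setminus G(j)$, then $u_j<d_{ij}$.

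**Theorem 1** *If Conditions 1–4 hold, then $z^*$ solves the relaxation.*

*Proof.* First,

$$
d_{ij}\ge u_j\quad\text{whenever } i\notin G(j). \tag{3}
$$

For a new group, this is Conditions 1 and 4. For an old group, it is Condition 3 and the fact that $M(j)$ is a nearest representative.

Fix $i\in\mathcal D_n$, and reassign to $i$ the set $T=\{j\in G(i): d_{ij}\le u_j\}$. This releases the cost $\sum_{j\in T}u_j$. Indeed, if $G(i)$ is old, the shares are just encoding costs. If $G(i)$ is new, then $T$ is the whole group by Condition 2, so the fee of its representative is released too. In return we pay at most $\lambda+\sum_{j\in T}d_{ij}$. The optimality of $z^*$ and (3) therefore give

$$
\sum_{j\in\mathcal D_n}(u_j-d_{ij})_+=\sum_{j\in T}(u_j-d_{ij})\le\lambda ,
$$

where $t_+=\max\{t,0\}$. Now let $z$ be feasible. Its columns sum to one, $0\le z_{ij}\le y_i$ for $i\in\mathcal D_n$, and (3) applies to every $i\in\mathcal E_o$. Hence

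$$
F(z)-F(z^*)=\lambda\sum_{i\in\mathcal D_n}y_i-\sum_{i,j}(u_j-d_{ij})z_{ij}
\;\ge\;\sum_{i\in\mathcal D_n}y_i\Big(\lambda-\sum_j(u_j-d_{ij})_+\Big)\;\ge\;0. \qquad\blacksquare
$$

In words, a fractional solution loses at least a weighted sum of what the individual exchanges lose, and no exchange can gain.

### 3.2. Exactness under Average Separation

Next, we weaken the added hypothesis. Let

$$b_j\triangleq\min_{i\in\mathcal I\setminus G(j)}d_{ij}$$

be the cost of encoding $j$ from outside its group, with $\min\varnothing=+\infty$. Conditions 1 and 4 together say that $u_j<b_j$ for each $j$ in a new group. We keep only the sum of these inequalities.

4′. Every new group $G$ satisfies $\sum_{j\in G}u_j<\sum_{j\in G}b_j$.

That is, dissolving a new group does not pay, even if all outside items are available for free.

**Theorem 2** *If Conditions 1–3 and 4′ hold, then $z^*$ solves the relaxation. This remains true if the inequality in 4′ is not strict.*

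*Proof.* Write $F=\sum_G F_G$, where

$$
F_G(z)=\lambda\sum_{i\in G}y_i+\sum_{j\in G}\sum_{i\in\mathcal I}d_{ij}z_{ij}.
$$

Fix a feasible $z$ and a group $G$, and put $c=\sum_{j\in G}u_j$. It suffices to show $F_G(z)\ge c$. For $i,j\in G$, let $e_{ij}=\min\{d_{ij},b_j\}$. If $G$ is old, then $b_j=u_j$, attained at $M(j)$, by Condition 3 and the fact that $M(j)$ is a nearest representative.

*Exchange.* Fix $i\in G$. If $j\in G$ and $b_j<d_{ij}$, then $b_j$ is attained by a representative outside $G$. We have just seen this for old groups. For a new group, Condition 2 gives $b_j<d_{ij}\le u_j$, so Condition 1 rules out the non-representatives. We can thus reassign each $j\in G$ at cost $e_{ij}$, using only $i$ and representatives outside $G$, which need no further fee. Since $z^*$ is optimal,

$$
\lambda+\sum_{j\in G}e_{ij}\ge c. \tag{4}
$$

*Averaging.* Let $s=\sum_{i\in G}y_i$, and for $j\in G$ set

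$$
v_j=\begin{cases} b_j & \text{if } s<1,\\ \min\{u_j,b_j\} & \text{if } s\ge1.\end{cases}
$$

These numbers are finite, because $G=\mathcal I$ forces $s\ge1$. In both cases,

$$
e_{ij}\le v_j\le b_j\quad(i,j\in G),\qquad (1-s)\sum_{j\in G}v_j\ge(1-s)c. \tag{5}
$$

For an old group, this holds because $v_j=b_j=u_j$. For a new group, use Condition 4′ when $s<1$, and use Condition 2 and $v_j\le u_j$ when $s\ge1$.

Items outside $G$ have $d_{ij}\ge b_j\ge v_j$, and items inside have $d_{ij}\ge e_{ij}$. Hence, for each $j\in G$,

$$
\sum_{i\in\mathcal I}d_{ij}z_{ij}\;\ge\; v_j-\sum_{i\in G}(v_j-e_{ij})z_{ij}\;\ge\;(1-s)v_j+\sum_{i\in G}y_ie_{ij}.
$$

Summing over $j\in G$, adding $\lambda s$, and applying (5) and (4), we obtain

$$
F_G(z)\ge(1-s)c+\sum_{i\in G}y_i\Big(\lambda+\sum_{j\in G}e_{ij}\Big)\ge(1-s)c+sc=c. \qquad\blacksquare
$$

Under either theorem, the two programs have the same optimal value, so every integer optimum solves the relaxation. If there are two integer optima, their midpoint is also optimal by convexity. We now show that such ties are the only obstacle to the programs having the same solutions.

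**Corollary 1** *Suppose that Conditions 1–3 hold, together with Condition 4 or Condition 4′ in its strict form. If $z^*$ is the unique solution of the integer program, then it is the unique solution of the relaxation.*

*Proof.* Increase every $d_{M(j)j}$ by $\varepsilon>0$. For small $\varepsilon$, the point $z^*$ still solves the integer program, which has finitely many feasible points. All strict inequalities among the hypotheses persist, and Condition 2 only becomes easier. Applying Theorem 1 or 2 to the perturbed costs gives, for every feasible $z$,

$$
F(z)-F(z^*)\ge\varepsilon\sum_{j\in\mathcal D_n}\big(1-z_{M(j)j}\big).
$$

The right side is positive unless $z=z^*$. $\blacksquare$

**Remark 1** *The offline problem is the case $\mathcal E_o=\varnothing$. All groups are then new, and Condition 3 is vacuous.*

## 4. Examples

In this section, we show that an additional hypothesis is needed, and that the threshold in Condition 4′ cannot be lowered in general.

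### 4.1. A counterexample to the printed statement

**Proposition 1** *There is an instance whose integer program has a unique solution, which satisfies Conditions 1–3, and whose relaxation has a strictly smaller optimal value.*

*Proof.* Take $\mathcal E_o=\varnothing$, $\mathcal D_n=\{1,2,3,4\}$, $\lambda=11$ and

$$
(d_{ij})=\begin{pmatrix}0&4&10&6\\5&0&6&10\\10&6&0&4\\6&10&5&0\end{pmatrix},
$$

where row $i$ lists the costs of encoding by $i$.

A solution with one representative costs at least $31$, and a solution with three or more costs at least $33$. A solution with two costs at least $22+4+4=30$, with equality only if it uses the entries $d_{12}$ and $d_{34}$. The integer optimum is therefore unique. It has cost $30$, representatives $\mathcal R=\{1,3\}$, groups $\{1,2\}$ and $\{3,4\}$, and shares

$$u=(5.5,\ 9.5,\ 5.5,\ 9.5).$$

Conditions 1–3 concern only rows $2$ and $4$. Row $2$ is below $u$ in columns $1,2$ and above it in columns $3,4$. Row $4$ is above $u$ in columns $1,2$ and below it in columns $3,4$. Thus Conditions 1 and 2 hold, and Condition 3 is vacuous.

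Now set $z_{ij}=0$ where $d_{ij}=10$, and $z_{ij}=1/3$ elsewhere. Each column contains exactly one entry equal to $10$, so $z$ is feasible, and

$$
F(z)=\frac{4\cdot 11+(10+11+10+11)}{3}=\frac{86}{3}<30. \qquad\blacksquare
$$

The cause is the entry $d_{32}=6<u_2$, which the printed conditions do not see because item $3$ is a representative. Accordingly, Condition 4′ fails: $b_1+b_2=12<15=u_1+u_2$. All comparisons in the proof are strict, so the example survives small perturbations. Adding an old representative with dissimilarity $100$ to every item gives a counterexample with $\mathcal E_o\neq\varnothing$.

### 4.2. Sharpness of the averaged condition

Let $\mathcal E_o=\varnothing$, and place items $1,2,3,4$ at $(0,0)$, $(a,0)$, $(a,w)$, $(0,w)$ with the $\ell_1$ distance, where $0<a\le\lambda/2<w$.

One representative costs $\lambda+2a+2w$, two cost at least $2\lambda+2a$, and three or more cost at least $3\lambda$. Hence $\mathcal R=\{1,3\}$, with groups $\{1,2\}$ and $\{3,4\}$, is an integer optimum of cost $2\lambda+2a$. Its shares are $\lambda/2$ for the representatives and $a+\lambda/2$ for the other items, so Conditions 1–3 hold. Since $b_j=w$ for all $j$, the non-strict form of Condition 4′ reads

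$$
\lambda+a\le 2w. \tag{6}
$$

If (6) holds, the two optimal values agree by Theorem 2. If it fails, assign each item with weight $1/3$ to itself and to each of its two adjacent corners. This costs $\tfrac43(\lambda+a+w)$, which is then less than $2\lambda+2a$.

Thus, on this metric family, the optimal values agree if and only if (6) holds. Condition 4 would require $\lambda+2a<2w$, so Theorem 2 is strictly stronger than Theorem 1.

## 5. Conclusions

We revisited the exactness guarantee of [1] for the $\ell_\infty$ relaxation of online subset selection. Its three conditions alone do not imply exactness, since they leave the representatives unconstrained. With separation imposed on representatives as well, the guarantee follows from one exchange and one inequality. Averaging the exchanges shows that one added inequality per new group is enough, and the threshold in that inequality is attained on a family of four-point metrics.
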